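# The Memory Cost of Intervention Efficiency in Two-Stage Causal MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madhavan, Maiti, Sinha and Barman bound the simple regret in two-stage causal MDPs through a parameter $\lambda$, which can be far smaller than the number of interventions. Their algorithm stores a statistic for every intervention at every state. We study how much of their guarantee survives with $s$ bits of memory. We prove a lower bound, with an absolute constant, for every transition matrix, all variable probabilities and every $s$. Learners that know these probabilities match it up to logarithmic factors when the start state has a bounded causal parameter, when transitions are deterministic, and for arbitrary transitions in an explicit range of $s$. The memory required is not controlled by $\lambda$. With $k$ states and $n$ variables per state, there are instances with $\lambda\le4$ on which regret $O(\sqrt{\lambda/T})$ requires $\Omega(nk)$ bits.

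## 1 Introduction

In a causal bandit, one round can inform the learner about many interventions. If the causal variables are independent, a round without any intervention supplies a sample for every value that happens to occur. Lattimore et al. [3] use this to replace the number of interventions in the regret bound by a parameter $m$, which roughly counts the rare values.

Madhavan et al. [1] carry this idea to two-stage causal MDPs. A first intervention leads at random to one of $k$ states, and a second intervention, on one of that state's $n$ variables, produces a reward. Their algorithm ALG-CE solves a convex program to decide how to explore. The value $\lambda$ of this program then replaces $nk$ in the regret bound.

This saving uses a table with $\Theta(nk)$ entries, although the policy being sought has only $k+1$. In ordinary bandits such a table is unnecessary, since arms can be examined one at a time [8]. We ask whether the guarantee of [1] can likewise be obtained in small space.

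As an illustration, take a clinic that treats each patient in two visits, then discards the record and retains only summary statistics. A finding about a rare symptom in a rare condition is of little use until a similar patient arrives, and it occupies memory in the meantime. The clinic can shorten the wait by changing the first treatment, or by intervening on that symptom. Thus, what is worth remembering depends on how the clinic explores. Our results quantify this dependence.

### 1.1 Additional Related Work

The lower bound of [1] is for deterministic transitions, and the follow-up [2] extends the model to more general causal graphs. For tabular contextual bandits with context distribution $p$, Shahverdikondori et al. [4] obtain tight rates in terms of $\|p\|_{1/2}$ for passive sampling and $\|p\|_{2/3}$ for active sampling. These works do not restrict memory.

Shamir [5] shows that finding one $\varepsilon$-biased coordinate among $n$ fair ones with $s$ bits takes $\Omega(n/(s\varepsilon^2))$ samples. The closest work to ours is that of Brown, Bun and Smith [7], which builds on [6]. They show that learning a direct sum of $k$ dictators on $n$ bits from $T$ examples takes $\widetilde\Omega(nk^2/T)$ bits. Their bound concerns constant error, passive examples, equally likely subpopulations and fair bits. The product $nk^2$ reappears in our Example 1. Our theorem covers learners that intervene adaptively at both stages, allows arbitrary state and variable probabilities, and gives the dependence on the error when the error is small. Memory bounds are also known for experts [9] and batched bandits [10].

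We borrow several techniques. Treating the memory as a message between blocks of rounds is standard [5, 11]. Bounding the Fisher information of a short message through a sub-Gaussian score is due to Barnes, Han and Özgür [12]; see [13] for interactive protocols and Assouad-type arguments. Our algorithms use randomized rounding for set cover and the randomized multilevel estimator of Rhee and Glynn [14]. Multilevel estimation of an expected maximum appears in [15].

### 1.2 Our Contributions

We define a polytope of the exploration rates available to a learner that tracks $s$ variables at a time. Solving the convex program of [1] over this polytope gives a parameter $\lambda_s$, and regret $\widetilde O(\sqrt{\lambda_s/T})$ is attainable with $\widetilde O(s+k)$ bits (Theorem 1).

Our main result is that the same polytope constrains *every* $s$-bit learner, however it encodes its data (Theorem 2). The key step splits the score in each round into fewer than $s$ heavy coordinates and a remainder of small covariance. This handles adaptive interventions and unequal probabilities without losing a logarithm.

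The bounds have the following consequences.

- If the causal parameter $m_0$ of the start state is bounded, $\lambda$ is replaced by $\lambda+\mu/s$, where $\mu$ is an explicit $\ell_{1/3}$ quasi-norm. On the instances of the first experiment in [1], the table of ALG-CE is necessary up to logarithmic factors.
- If transitions are deterministic, the parameter $m$ of [3] is replaced by $m+\sum_j\min\{1,1/(sq_j)\}$, where the $q_j$ are the variable probabilities.
- The trade-off can have a plateau. A $\sqrt k$-fold increase in memory can be useless even though a further increase helps.

For arbitrary transitions, the lower bound is tight up to logarithmic factors in an explicit range of $s$ (Theorem 3). For all other $s\ge k$, our regret bounds differ by at most $\widetilde O(\sqrt{m_0})$. Unlike [1], our algorithms are given the transition and variable probabilities. The lower bound holds with or without this knowledge.

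## 2 Notation and Preliminaries

Each state $i\in\{0,\dots,k\}$ has independent Bernoulli variables $X^i_1,\dots,X^i_n$ with means $q_{ij}$. After relabelling values, $q_{ij}\le1/2$. The $N=2n+1$ interventions at a state are $do()$ and $do(X^i_j=z)$ for $z\in\{0,1\}$.

In each round the learner intervenes at state $0$ and observes $X^0$ and a state $i\in[k]$, whose law depends on $X^0$. It then intervenes at $i$ and observes $X^i$ and a reward $R_i\in\{0,1\}$, whose law is an unknown function of $X^i$. After $T$ rounds it returns a policy $\widehat\pi$, which specifies an intervention at every state. $\mathrm{Regret}_T$ is the expected gap between the optimal value and the value of $\widehat\pi$. We write $v_i=\max_b\mathbb E[R_i\mid b]$.

Let $P_{ai}$ be the probability that intervention $a$ at state $0$ leads to $i$, and let $p_+$ be the least nonzero entry of $P$. We assume $p_i:=\max_aP_{ai}>0$ for every $i$. Let $\mathcal V$ be the set of $a$ whose row $P_a$ is an extreme point of the convex hull of the rows.

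As in [1], $m_i=\max\{j:q_{i(j)}<1/j\}$, with the means sorted increasingly. We call the first $m_i$ variables in this order *rare* and the others *common*. Rare variables have $q_{ij}<1/m_i$, and common ones have $q_{ij}\ge1/(m_i+1)$. Put $h_i=\sum_{j\text{ common}}1/q_{ij}$.

For large $T$, the regret bound of [1] is $O(\sqrt{\max\{\lambda,m_0/p_+\}\log(NT)/T})$, where

$$\lambda=\min_f\max_a\Big(\sum_iP_{ai}\sqrt{m_i/(P^\top f)_i}\Big)^2$$

and $f$ ranges over distributions on the interventions at state $0$.

**Memory.** An *$s$-bit learner* has a random seed $U$, independent of the environment, and a memory $M_t\in\{0,1\}^s$ with $M_0$ fixed. Its choices in round $t$, and $M_t$, are arbitrary functions of $t$, $U$, $M_{t-1}$ and the observations made so far in that round. Its output is a function of $(U,M_T)$. These functions may depend on $T$ and on everything about the instance except the reward laws.

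**Configurations.** A *configuration* $c=(a,(j_i)_{i\in[k]},W)$ consists of a first intervention, a target variable at each state, and a *watch list* $W\subseteq[k]\times[n]$ with $|W|\le s$. Its rates are

$$w^c_{ij}=\begin{cases}P_{ai}&(i,j)\in W,\ j=j_i,\\ P_{ai}\,q_{ij}&(i,j)\in W,\ j\ne j_i,\\ 0&(i,j)\notin W.\end{cases}$$

For a distribution $f$ on configurations, put $w^f=\sum_cf_cw^c$. Define the polytope

$$\mathcal X_s=\{x\in\mathbb R^k_{\ge0}:\text{ some }f\text{ has }x_i\le w^f_{ij}\text{ for all }i,j\}.$$

It lies in $[0,1]^k$. It contains each $(p_+/n)\mathbf e_i$, and hence $\frac{p_+}{nk}\mathbf 1$. To construct points of $\mathcal X_s$, we use the fact that any probabilities with sum at most $s$ are the marginals of a random set of size at most $s$.

Our three parameters are as follows, with terms having $P_{ai}=0$ omitted.

| Parameter | Definition | Measures the cost of |
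|---|---|---|
| $\lambda_s$ | $\min_{x\in\mathcal X_s}\max_a\big(\sum_iP_{ai}x_i^{-1/2}\big)^2$ | learning the second stage for all rows |
| $\rho_s$ | $\max_{a\in\mathcal V}\min_{x\in\mathcal X_s}\big(\sum_iP_{ai}x_i^{-1/2}\big)^2$ | learning it for one extreme row |
| $\sigma_s$ | $\min_{x\in\mathcal X_s}\max_a\sum_iP_{ai}^2/x_i$ | detecting a change in a row's value |

The next proposition is proved in Appendix A.

**Proposition 2.1.**

(a) If $s\le s'$, then $\mathcal X_s\subseteq\mathcal X_{s'}\subseteq\lceil s'/s\rceil\mathcal X_s$.

(b) $\lambda/2\le\lambda_{nk}\le2\lambda$, and every $x\in\mathcal X_s$ has $x_i\le2p_i/m_i$.

(c) Some convex combination $d$ of the rows satisfies $p_i\le Kd_i$ for all $i$, where $K=2m_0+1$.

(d) $\max\{\rho_s,\sigma_s\}\le\lambda_s\le24m_0\rho_s$. If $P$ is deterministic, then $\sigma_s=\lambda_s$.

(e) If $s\ge\sum_{i\in[k]}m_i$, or if every common variable has mean $1/2$, then every $x\in\mathcal X_s$ has $\sum_ih_ix_i/p_i\le2s$.

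By (a), changing $s$ by a polylogarithmic factor changes the three parameters by at most such a factor.

## 3 Main Algorithm and its Analysis

Let $L=\ln(4nk^2T)$. To *run* a configuration, perform $a$. At the resulting state $i$, perform $do()$ with probability $1/2$, and otherwise set $X^i_{j_i}$ to a fair bit.

A round is a *sample* for $(i,j,z)$ if it reaches $i$ and either performs $do(X^i_j=z)$, or performs $do()$ and sees $X^i_j=z$. This has probability at least $w^c_{ij}/4$. Because the variables are independent, the reward of such a round has mean $\mathbb E[R_i\mid do(X^i_j=z)]$.

Drawing a fresh configuration in every round would require counters for all watch lists at once. The subroutine Sweep of Lemma 1 avoids this by finishing each variable within one uninterrupted run of a single configuration.

**Algorithm 1.**

1. Choose $x\in\mathcal X_s$ attaining $\lambda_s$.
2. Obtain $(\widehat v_i,\widehat b_i)_{i\in[k]}$ from $\mathrm{Sweep}(x,T/(102L^2))$.
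3. Return $\widehat\pi(i)=\widehat b_i$ for $i\in[k]$, and $\widehat\pi(0)\in\arg\max_aP_a\cdot\widehat v$.

**Theorem 1.** For every instance and all $s,T\ge1$, Algorithm 1 uses $O((s+k)L)$ bits and has

$$\mathrm{Regret}_T=O\big(\sqrt{\lambda_sL^3/T}\big).$$

### 3.1 Proof of Theorem 1

**Lemma 1.** For $x\in\mathcal X_s$ and $0<B\le2kT$, there is a procedure $\mathrm{Sweep}(x,B)$ that uses at most $102BL^2$ rounds and $O((s+k)L)$ bits. It returns values $\widehat v_i\in[0,1]$ and interventions $\widehat b_i$ such that, with probability at least $1-1/(kT)$,

$$\max\big\{|\widehat v_i-v_i|,\ |\widehat v_i-\mathbb E[R_i\mid\widehat b_i]|\big\}\le2\sqrt{L/(Bx_i)}\qquad\text{for all }i.\tag{1}$$

*Proof.* If $Bx_i<4L$, any output satisfies (1) at $i$. Call the other states *active*, and assume there is one. Let $f$ witness $x\in\mathcal X_s$.

*The schedule.* For an integer $0\le g\le\log_2B$, *job* $(c,g)$ runs $c$ for $\lceil16B2^{-g}\rceil\le17B2^{-g}$ rounds. It *serves* an active pair $(i,j)$ if $w^c_{ij}\ge2^{g-1}x_i$. Select each job independently with probability $\min\{1,2Lf_c2^g\}$.

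Fix an active pair and put $u_c=w^c_{ij}/x_i\le B/4$. If $u_c\ge1/2$, the integer $g$ with $2^{g-1}\le u_c<2^g$ gives a job that serves the pair. The sum of $f_c2^g$ over serving jobs is therefore at least

$$\sum_{c:\,u_c\ge1/2}f_cu_c\ge\sum_cf_cu_c-\tfrac12\ge\tfrac12.$$

So the pair is left unserved with probability at most $e^{-L}\le1/(4nk)$.

The expected total length is at most $34BL(1+\log_2B)\le51BL^2$. By Markov's inequality and a union bound, some selection serves all active pairs and has length at most $102BL^2$. Fix such a selection and assign each active pair to one job that serves it.

*The estimates.* Run the jobs consecutively. During a job, average the first $\lceil Bx_i\rceil$ samples for $(i,j,z)$, for each assigned pair and each $z$. Missing samples count as zero. Assigned pairs lie in the watch list, so this takes $O(s)$ counters. When the job ends, erase these counters and keep only each state's largest estimate so far, with its intervention. The final values are $\widehat v_i$ and $\widehat b_i$.

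The number of samples available for a triple is binomial with mean at least $2Bx_i\ge8L$. By the Chernoff bound, it is below $Bx_i$ with probability at most $e^{-L}$. By Hoeffding's inequality, an average of $\lceil Bx_i\rceil$ samples errs by more than $2\sqrt{L/(Bx_i)}$ with probability at most $2e^{-8L}\le e^{-L}$. The total failure probability is at most $4nke^{-L}=1/(kT)$.

Finally, the value of $do()$ is a convex combination of the values of $do(X^i_1=0)$ and $do(X^i_1=1)$. Hence an estimated intervention attains $v_i$, and (1) follows. ∎

Take $B=T/(102L^2)$. Under (1), the value of an optimal policy is at most $\max_aP_a\cdot\widehat v+2\sqrt{L\lambda_s/B}$. The value of $\widehat\pi$ is at least $\max_aP_a\cdot\widehat v-2\sqrt{L\lambda_s/B}$. Thus $\mathrm{Regret}_T\le4\sqrt{L\lambda_s/B}+1/T$. Since $\lambda_s\ge1$, Theorem 1 follows. ∎

## 4 Lower Bound

Every vertex of a polytope uniquely maximizes some linear function. We may therefore fix $\gamma\in(0,1]$ such that, for each $a\in\mathcal V$, some $r\in[1/4,3/4]^k$ satisfies

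$$P_a\cdot r\ge P_b\cdot r+\gamma\qquad\text{whenever }P_b\ne P_a.\tag{2}$$

Set

$$\ell=\lceil ns^2/p_+\rceil,\qquad A=nk/p_+^2,\qquad T_0=\max\{2\cdot10^4\ell^3A^2,\ A/\gamma^2\}.$$

**Theorem 2.** Fix any variable probabilities, any transition mechanism, any $s\ge1$ and any $T\ge T_0$. For every $s$-bit learner there are reward laws under which

$$\mathrm{Regret}_T\ \ge\ 10^{-4}\sqrt{\frac{\max\{\rho_s,\sigma_s\}}{T}}\ \ge\ 10^{-4}\sqrt{\frac{\lambda_s}{24\,m_0T}}.$$

By Proposition 2.1(d), Theorems 1 and 2 match up to logarithmic factors for all $s\ge k$ if $m_0$ is bounded or $P$ is deterministic. The next theorem, proved in Appendix B, gives tightness with no assumption on $P$ or $m_0$.

**Theorem 3.** Suppose $\sum_{i\in[k]}m_i\le s\le\min_{i\in[k]}h_i/(m_i+1)$. Then a learner with $O(sL^2)$ bits has regret $O(\sqrt{\max\{\rho_s,\sigma_s\}L^7/T})$. Moreover, with $\tau_i=h_i/p_i$ and up to a factor of $2$,

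$$\rho_s\approx\frac1s\max_{a\in\mathcal V}\Big(\sum_i(\tau_iP_{ai}^2)^{1/3}\Big)^3,\qquad\sigma_s\approx\frac1s\min_u\max_a\sum_i\frac{\tau_iP_{ai}^2}{u_i},$$

where $u$ ranges over distributions on $[k]$.

If the second-stage variables are fair, this range is $k\le s\le n-1$.

### 4.1 Theorem 2: Proof Setup

**Instances.** Put $\eta=\sqrt{A/T}$, so that $\ell\eta\le1/2$ and $\eta\le\gamma$. Call $\theta\in\mathbb R^{k\times n}$ *small* if $\sum_j|\theta_{ij}|\le\eta$ for all $i$. Given $r\in[1/4,3/4]^k$ and a small $\theta$, define

$$\mathbb P_\theta\{R_i=1\mid X^i\}=r_i+r_i(1-r_i)\sum_j\theta_{ij}(X^i_j-q_{ij}).$$

Then

$$\mathbb E[R_i\mid do()]=r_i,\qquad\mathbb E[R_i\mid do(X^i_j=z)]=r_i+r_i(1-r_i)\theta_{ij}(z-q_{ij}).\tag{3}$$

State $i$ is *flat* if its row $\theta_i$ is zero. We write $e=(i,j)$ for a coordinate.

**Scores.** Fix $r$, $\theta$ and an $s$-bit learner. If round $t$ reaches a flat state $i$, set $\xi_{t,ij}=(R_i-r_i)(X^i_j-q_{ij})$ for each $j$, using that round's observations. All other coordinates of $\xi_t$ are zero.

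At a flat state, $R_i-r_i$ is centered and independent of $X^i$. Of any two variables, at least one is not intervened on, so its deviation from $q_{ij}$ is centered and independent of the other. Hence, given the seed and the earlier rounds, $\xi_t$ has mean zero and diagonal covariance. Its conditional variances satisfy

$$\Sigma_{t,ij}\le P_{ai}\big(\alpha_{ij}+(1-\alpha_{ij})q_{ij}\big).$$

Here $a$ is the first intervention of round $t$, and $\alpha_{ij}$ is the conditional probability of intervening on variable $j$ given that $i$ is reached.

Since $\sum_j\alpha_{ij}\le1$, we can draw targets with $\mathbb P\{j_i=j\}\ge\alpha_{ij}$. On any watch list, the variances are then bounded by the expected rates of the resulting configuration. Writing $\Phi(y)=\max_c\langle y,w^c\rangle$, we obtain

$$\sum_{e\in W}y_e\Sigma_{t,e}\le\Phi(y)\qquad\text{for all }y\ge0\text{ and }|W|\le s.\tag{4}$$

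**Snapshots.** Split the rounds into at most $2T/\ell$ consecutive blocks of length at most $\ell$. Let $Y_u$ be the memory after block $u$, with $Y_0=M_0$. Define

$$G_u=\mathbb E_\theta\Big[\sum_{t\in\text{block }u}\xi_t\ \Big|\ U,Y_{u-1},Y_u\Big],\qquad F^\theta=\sum_u\mathbb E_\theta[G_uG_u^\top].$$

The matrix $F^\theta$ is the Fisher information that the snapshots hold about the flat states. The following lemma is proved in Appendix C.

**Lemma 2.** If $\delta$ is small and supported on states that are flat under $\theta$, then the laws of $\widehat\pi$ under $\theta$ and $\theta+\delta$ have total variation distance at most $\sqrt{\delta^\top F^\theta\delta}+0.01$.

### 4.2 Proof of Theorem 2

We first show that no use of $s$ bits gathers information much faster than a watch list of size $s$.

**Lemma 3.** For every $y\ge0$, we have $\sum_ey_eF^\theta_{ee}\le32\,T\,\Phi(y)$.

*Proof.* Assume $y\ne0$ and scale so that $\Phi(y)=1$. Each coordinate has rate at least $p_+$ in some configuration, so $y_e\le1/p_+$.

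Call $e$ *heavy* in round $t$ if $y_e\Sigma_{t,e}>1/s$. This is determined before the round starts. By (4), fewer than $s$ coordinates are heavy. Applying (4) to these coordinates gives $\sum_{e\text{ heavy}}y_e\Sigma_{t,e}\le1$.

Write $(\sqrt{y_e}\,\xi_{t,e})_e=\chi_t+\zeta_t$, where $\chi_t$ contains the heavy coordinates and $\zeta_t$ the rest. Both are martingale difference sequences. Fix a block $u$, and let sums over $t$ run over this block.

*The heavy part.* Orthogonality of martingale differences gives $\mathbb E\|\sum_t\chi_t\|_2^2\le\ell$. The same bound holds for any conditional expectation of this sum.

*The remainder.* The conditional covariance of $\zeta_t$ is at most $I/s$. Only one intermediate state is visited per round, so $\|\zeta_t\|_2^2\le n/p_+$. With $\beta=s/\sqrt\ell$, this gives $\beta\|\zeta_t\|_2\le1$.

Condition on $U$ and $Y_{u-1}$, and put $Z=\sum_t\zeta_t$. Apply the inequality $\exp(z)\le1+z+z^2$, valid for $|z|\le1$, round by round. For every fixed unit vector $\omega$, we get

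$$\mathbb E\exp(\beta\langle\omega,Z\rangle)\le(1+\beta^2/s)^\ell\le\exp(s).$$

For each possible value $M$ of $Y_u$, take $\omega$ in the direction of $\mathbb E[Z\mid Y_u=M]$. Jensen's inequality gives

$$\mathbb P\{Y_u=M\}\exp\big(\beta\,\|\mathbb E[Z\mid Y_u=M]\|_2\big)\le\exp(s).$$

There are at most $2^s$ such values. Hence $Q=\|\mathbb E[Z\mid Y_u]\|_2$ satisfies $\mathbb E\exp(1+\beta Q)\le\exp(3s)$. Since $\ln^2$ is concave on $[\exp(1),\infty)$, we get $\mathbb E(1+\beta Q)^2\le9s^2$. Thus $\mathbb EQ^2\le9\ell$.

Remove the conditioning and combine the two parts by the triangle inequality in $L^2$:

$$\sum_ey_e\,\mathbb E[G_{u,e}^2]\le(\sqrt\ell+3\sqrt\ell)^2=16\ell.$$

Summing over the blocks proves the lemma. ∎

**Proposition 4.1.** Some instance has $\mathrm{Regret}_T\ge10^{-4}\sqrt{\rho_s/T}$.

*Proof.* Let $a\in\mathcal V$ and $x\in\mathcal X_s$ attain $\rho_s$, and take $r$ from (2). States with $P_{ai}=0$ are kept flat and omitted below.

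*Dual weights.* Put $g_i=P_{ai}x_i^{-3/2}$. First-order optimality of $x$ gives

$$g\cdot x'\le g\cdot x=\sqrt{\rho_s}\qquad\text{for all }x'\in\mathcal X_s.\tag{5}$$

In particular, $\max_f\sum_ig_i\min_jw^f_{ij}\le\sqrt{\rho_s}$. By the bilinear minimax theorem, there are distributions $\nu_i$ on $[n]$ such that $y_{ij}=g_i\nu_{ij}$ satisfies $\Phi(y)\le\sqrt{\rho_s}$.

The point $\frac{p_+}{nk}\mathbf 1$ shows that $\rho_s\le nk/p_+$. Taking $x'=(p_+/n)\mathbf e_i$ in (5) then gives $x_i^{-3/2}\le np_+^{-2}\sqrt{nk/p_+}\le A^{3/2}$. Therefore

$$\Delta_i:=\frac1{100\sqrt{Tx_i}}\le\eta.$$

*The prior.* Independently for each $i$, leave state $i$ flat with probability $1/2$. Otherwise draw $j\sim\nu_i$ and a fair sign, and set $\theta_i=\pm\Delta_i\mathbf e_j$.

Say that the learner *errs at $i$* if the sign is positive and $\widehat\pi(i)\ne do(X^i_j=1)$, or the sign is negative and $\widehat\pi(i)=do(X^i_j=1)$. The suboptimality of $\widehat\pi$ is at least

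$$\frac3{32}\sum_iP_{ai}\Delta_i\,\mathbf 1\{\text{error at }i\}.\tag{6}$$

If $\widehat\pi(0)$ has row $P_a$, this follows from (3), since $r_i(1-r_i)(1-q_{ij})\ge3/32$. Otherwise, (2) and (3) show that the suboptimality is at least $\gamma-\eta/4\ge3\eta/4$, which exceeds (6).

*The error probabilities.* Let $\bar F_i=\sum_j\nu_{ij}\,\mathbb E[F^\theta_{ij,ij}]$, with $\theta$ drawn from the prior. The entry $F^\theta_{ij,ij}$ vanishes unless $i$ is flat. Conditioning on $\theta_i=0$ therefore changes this average to $2\bar F_i$.

For such a $\theta$ and for $j\sim\nu_i$, apply Lemma 2 to both perturbations $\pm\Delta_i\mathbf e_{ij}$. Their error events are complementary, and each sign has prior probability $1/4$. By Jensen's inequality,

$$\mathbb P\{\text{error at }i\}\ge\tfrac14\Big(0.98-2\sqrt{2\Delta_i^2\bar F_i}\Big).$$

The weights $\omega_i=P_{ai}x_i^{-1/2}/\sqrt{\rho_s}$ sum to one. Lemma 3, averaged over the prior, gives

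$$\sum_i\omega_i\Delta_i^2\bar F_i=\frac{10^{-4}}{T\sqrt{\rho_s}}\sum_ig_i\bar F_i\le32\cdot10^{-4}.$$

By concavity of the square root, $\sum_i\omega_i\mathbb P\{\text{error at }i\}\ge(0.98-0.16)/4\ge1/5$. Since $P_{ai}\Delta_i=\omega_i\sqrt{\rho_s/T}/100$, the expectation of (6) is at least $\frac3{16000}\sqrt{\rho_s/T}$. Some $\theta$ has at least this regret. ∎

**Proposition 4.2.** Some instance has $\mathrm{Regret}_T\ge10^{-4}\sqrt{\sigma_s/T}$.

*Proof.* Take $r_i=1/2$ for all $i$, and let $F=F^0$. Lemma 3 holds for every $y\ge0$, so the minimax theorem gives a distribution $f$ with $F_{ee}\le32Tw^f_e$ for all $e$. Let $j(i)$ minimize $F_{ij,ij}$ over $j$, and call the minimum $F_i$. By convexity,

$$x_i=\frac12\Big(\frac{F_i}{32T}+\frac{p_+}{nk}\Big)$$

defines a point of $\mathcal X_s$. Hence some $a$ has $V:=\sum_iP_{ai}^2/x_i\ge\sigma_s$.

Set $\Delta_i=P_{ai}/(100x_i\sqrt{TV})$. Then $T\sum_ix_i\Delta_i^2=10^{-4}$. Since $1/x_i\le2A$, this implies $\Delta_i\le\eta$. Also,

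$$D:=\max_bP_b\cdot\Delta\ge P_a\cdot\Delta\ge\tfrac1{100}\sqrt{\sigma_s/T}.$$

Draw independent fair signs $\epsilon_i$ and put $\delta=\sum_i\epsilon_i\Delta_i\mathbf e_{i,j(i)}$. The off-diagonal terms average to zero, so

$$\mathbb E_\epsilon[\delta^\top F\delta]=\sum_i\Delta_i^2F_i\le64\cdot10^{-4}.$$

By Lemma 2, the laws of $\widehat\pi$ under $0$ and $\delta$ have average total variation distance at most $0.09$.

Let $\Gamma_\epsilon(\pi)$ be the value of $\pi$ under $\delta$, minus $1/2$. By (3), it is linear in $\epsilon$ and lies in $[-D/4,D/4]$. Its expectation is zero if $\widehat\pi$ is drawn from its law under $\theta=0$. Under the true law, its expectation is therefore at most $0.09\cdot D/2$.

Now consider the policy that chooses a row attaining $D$, and then plays $do(X^i_{j(i)}=1)$ if $\epsilon_i=1$ and $do()$ otherwise. Its expected $\Gamma_\epsilon$ is at least $D/16$. The average regret is thus at least $(0.0625-0.045)D\ge10^{-4}\sqrt{\sigma_s/T}$. ∎

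Propositions 4.1, 4.2 and 2.1(d) prove Theorem 2. ∎

## 5 Examples

We evaluate the bounds on several families, starting with the one used for the lower bound in [1].

**Proposition 5.1.** Let $m_i(s)=m_i+\sum_j\min\{1,1/(sq_{ij})\}$. If $P$ is deterministic, then $\lambda_s$ is within a factor of $4$ of $\sum_{i\in[k]}m_i(s)$.

*Proof.* Each configuration reaches one state. Hence $\mathcal X_s=\{x\ge0:\sum_ix_i/\bar x_i\le1\}$, where $\bar x_i$ is the largest feasible $x_i$. It follows that $\lambda_s=\sum_i1/\bar x_i$.

Put $y_j=\min\{1,1/(sq_{ij})\}$. Every configuration has $\sum_jy_jw^c_{ij}\le2$, so $\bar x_i\sum_jy_j\le2$. Adding Proposition 2.1(b) gives $\bar x_im_i(s)\le4$.

Conversely, at most $m_i(s)$ variables are rare or have $q_{ij}<1/s$. Half the time, target and watch a uniformly random one of these. The other half, watch each remaining $j$ with probability $1/(2m_i(s)q_{ij})$. These probabilities are at most $1$ and sum to at most $s$. Every rate is then at least $1/(4m_i(s))$. ∎

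The case $k=1$ is the parallel causal bandit of [3]. If all means equal $n^{-1/2}$, then $m=\Theta(\sqrt n)$, but $m(s)=\Theta(\sqrt n+n^{3/2}/s)$ for $s\ge\sqrt n$. The rate of [3] thus needs $\widetilde\Omega(n)$ bits, although an entire observation has entropy only $O(\sqrt n\log n)$.

**Proposition 5.2.** Let $\mu=\big(\sum_i(h_ip_i)^{1/3}\big)^3$. For $s\ge\sum_{i\in[k]}m_i$,

$$\lambda_s=\Theta(\lambda+\mu/s),$$

with constants depending only on $m_0$. The lower estimate holds for every $s$ if all common variables are fair.

*Proof.* Take $d$ and $K$ from Proposition 2.1(c), and let $x$ attain $\lambda_s$. Then $\sum_ip_ix_i^{-1/2}\le K\sqrt{\lambda_s}$. Hölder's inequality and Proposition 2.1(e) give

$$\mu\le\Big(\sum_ip_ix_i^{-1/2}\Big)^2\sum_i\frac{h_ix_i}{p_i}\le2K^2s\lambda_s.$$

Also $\lambda_s\ge\lambda_{nk}\ge\lambda/2$. This proves the lower estimate.

For the upper estimate, put $\phi_i=\min\{1/(m_i+1),\ s(h_ip_i/\mu)^{1/3}/h_i\}$, omitting the second term if $h_i=0$. Draw the first intervention so that the state has law $d$. Half the time, target and watch one uniformly random rare variable at every state. The other half, watch each common pair with probability $\phi_i/q_{ij}\le1$. These probabilities sum to $\sum_ih_i\phi_i\le s$. Thus $(p_i\phi_i/(2K))_i\in\mathcal X_s$, and

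$$\sqrt{\lambda_s}\le\sqrt{2K}\Big(\sum_i\sqrt{2m_ip_i}+\sqrt{\mu/s}\Big).$$

Finally, $(P^\top f)_i\le p_i$ for all $f$, so $\sqrt\lambda\ge\sum_id_i\sqrt{m_i/p_i}\ge K^{-1}\sum_i\sqrt{m_ip_i}$. ∎

In the examples, $n,k\ge4$, and $T$ is at least the value of $T_0$ at $s=nk$.

**Example 1 (nearly uniform transitions).** The first experiment of [1] has $m_i=2$ at all states, fair common variables and $p_i=\Theta(1/k)$. For such instances and $s\ge2k$,

$$\lambda_s=\Theta(k+nk^2/s).$$

Any learner that guarantees regret $O(\sqrt{\lambda\log(NT)/T})$ needs $\Omega(nk/\log(NT))$ bits. With $\widetilde O(k)$ bits, the regret is $\widetilde\Omega(\sqrt{nk/T})$, which is the rate of the uniform-exploration baseline of [1]. The two rates compared in that experiment are therefore the two ends of one optimal trade-off.

**Example 2 (constant $\lambda$).** Let all variables be fair and all rows equal, with $P_{ai}=1/k^2$ for $i\ge2$. Then $\lambda=(\sum_i\sqrt{p_i})^2\le4$, while $\mu=\Theta(nk)$. Regret $\widetilde O(T^{-1/2})$ is attainable, but only with $\widetilde\Omega(nk)$ bits. Regret $O(\sqrt{\lambda/T})$ would require $\Omega(nk)$ bits.

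**Example 3 (a plateau).** Take $k+1$ intermediate states with fair variables, where $k\le n$, and set all $q_{0j}=0$. For $i\le k$, let $do(X^0_i=1)$ lead to $i$ with probability $k^{-1/2}$, and to $k+1$ otherwise. All other interventions lead to a uniformly random state of $[k]$. Then $\rho_s$ and $\lambda_s$ both have order

$$\begin{cases}nk^{3/2}/s&s\le n,\\ k^{3/2}&n\le s\le n\sqrt k,\\ nk^2/s&n\sqrt k\le s\le nk.\end{cases}$$

To see this, put $H=\max\{k^{-1/2}\min(1,s/n),\ s/(nk)\}$. The displayed quantity is $k/H$. Every configuration has $\sum_{i\le k}\sum_jw^c_{ij}\le nH$, so $\sum_{i\le k}x_i\le H$ on $\mathcal X_s$. The uniform row is extreme, and Jensen's inequality gives $\rho_s\ge k/H$.

Conversely, consider two mixtures. One plays $do()$ with a uniformly random watch list in $[k]\times[n]$. The other plays $do(X^0_i=1)$ for a uniform $i\le k$ and watches $\min(s,n)$ random variables at $i$. The better mixture gives rate at least $H/(2k)$ at all states of $[k]$. State $k+1$ alone can be given rate $\frac14\min(1,s/n)\ge H/(2k)$. Averaging these two designs gives $\lambda_s\le4k/H$.

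## 6 Conclusion and Future Work

The intervention efficiency obtained in [1] cannot in general be combined with small memory. We proved a lower bound for every instance and showed that watch lists attain it, up to logarithmic factors, in three broad regimes.

Three questions remain open. The first is to close the factor $\sqrt{m_0}$ outside these regimes. The second is to attain the upper bounds when $P$ and $q$ must be learned within the same memory. The third is to reduce the threshold $T_0$, which is polynomial in $n$, $k$, $s$, $1/p_+$ and $1/\gamma$, and which we have not optimized.

## References

[1] R. Madhavan, A. Maiti, G. Sinha, S. Barman. Intervention efficient algorithm for two-stage causal MDPs. arXiv:2111.00886, 2021.

[2] R. Madhavan, A. Maiti, G. Sinha, S. Barman. Causal contextual bandits with adaptive context. RLC, 2024.

[3] F. Lattimore, T. Lattimore, M. Reid. Causal bandits: Learning good interventions via causal inference. NeurIPS, 2016.

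[4] M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.

[5] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[6] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[7] G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.

[8] S. Assadi, C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC, 2020.

[9] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.

[10] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

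[11] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.

[12] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[13] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.

[14] C. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[15] M. Giles, T. Goda. Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI. Statistics and Computing, 2019.

## Appendices

### A Properties of the Optimization Problems

We prove Proposition 2.1.

(a) The first inclusion is immediate. For the second, split a watch list into $\lceil s'/s\rceil$ parts of size at most $s$, and choose one uniformly.

(b) Let $f$ witness $x\in\mathcal X_s$, and let $f^0$ be its marginal on first interventions. The means of the rare variables at a state sum to less than one, and only one variable is targeted. Hence

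$$m_ix_i\le\sum_{j\text{ rare}}w^f_{ij}\le2(P^\top f^0)_i\le2p_i.$$

Conversely, given $f^0$, watch all $nk$ pairs and target a uniformly random rare variable at each state. Every rate at state $i$ is then at least $(P^\top f^0)_i/(2m_i)$.

(c) By independence, $P_{do()}\ge\mathbb P\{X^0_j=z\}\,P_{do(X^0_j=z)}$ coordinatewise. So every row is at most $(m_0+1)P_{do()}$, except possibly the $m_0$ rows that set a rare variable to $1$. Let $Kd$ be the sum of these $m_0$ rows and $(m_0+1)P_{do()}$.

(d) The first inequality and the deterministic case follow from the definitions. For the remaining inequality, Sion's minimax theorem gives

$$\sqrt{\lambda_s}=\sup_u\inf_x\sum_iu_ix_i^{-1/2}.$$

Here $u$ ranges over the convex hull of the rows, and $x$ over the strictly positive points of $\mathcal X_s$. Restricting to these points changes no infimum, since any point can be mixed with $\frac{p_+}{nk}\mathbf 1$.

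Fix $u$ and write $u'=(u+d)/2=\sum_{a\in\mathcal V}\omega_aP_a$ as a convex combination. By (c), $P_{ai}\le2Ku'_i$. Let $x^a$ be the minimizer for row $a$ in the definition of $\rho_s$, and put $x=\sum_a\omega_ax^a$. Jensen's inequality gives

$$\sum_a\frac{\omega_aP_{ai}}{u'_i}(x^a_i)^{-1/2}\ge\Big(\sum_a\frac{\omega_aP_{ai}}{u'_i}x^a_i\Big)^{-1/2}\ge(2Kx_i)^{-1/2}.$$

Multiply by $u'_i$, sum over $i$, and use $u\le2u'$. This yields $\sum_iu_ix_i^{-1/2}\le2\sqrt{2K\rho_s}$. Hence $\lambda_s\le8K\rho_s\le24m_0\rho_s$.

(e) Consider $\sum_i\sum_{j\text{ common}}w^c_{ij}/(p_iq_{ij})$. A watched pair contributes at most $1$ if it is not targeted, and at most $1/q_{ij}\le m_i+1$ if it is. The sum is thus at most $s+\sum_im_i$. If all common variables are fair, each watched pair contributes at most $2$. Under either hypothesis the sum is at most $2s$. Averaging over $c$ proves the claim. ∎

### B Proof of Theorem 3

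**The polytope is nearly a simplex.** Fix $i$ and use a first intervention attaining $p_i$. Half the time, target and watch a uniformly random rare variable at $i$. The other half, watch each common $j$ at $i$ with probability $s/(h_iq_{ij})$. These probabilities sum to $s$ and are at most $1$ by hypothesis. Since $1/m_i\ge s/h_i$, this shows that $\frac s{2\tau_i}\mathbf e_i\in\mathcal X_s$. Together with Proposition 2.1(e),

$$\{x\ge0:\tau\cdot x\le s/2\}\subseteq\mathcal X_s\subseteq\{x\ge0:\tau\cdot x\le2s\}.$$

The two formulas in the theorem are the values of $\rho_s$ and $\sigma_s$ over $\{x\ge0:\tau\cdot x\le s\}$. For the first, use Hölder's inequality, with equality at $x_i\propto(P_{ai}/\tau_i)^{2/3}$. For the second, substitute $u_i=\tau_ix_i/s$.

**Estimating the value of each row.** Let $x$ attain $\sigma_s$. Put $J=\lceil\log_2k\rceil$, and let $B\le T/4$ be chosen below. For $0\le g\le J$, let $\widehat v_i^{\,g}$ be the estimate at state $i$ from a fresh run of

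$$\mathrm{Sweep}\Big(\frac s{2\tau_i}\mathbf e_i,\ B_{ig}\Big),\qquad B_{ig}=\frac{2^{g+1}B\tau_ix_i}s\le2kT.$$

By Lemma 1, and because $2^gBx_i\le kT$,

$$\mathbb E(\widehat v_i^{\,g}-v_i)^2\le\frac{4L}{2^gBx_i}+\frac1{kT}\le2^{-g}\eta_i^2,\qquad\eta_i^2:=\frac{5L}{Bx_i}.$$

Independently for each $i$, draw $g_i\in\{0,\dots,J\}$ with $\mathbb P\{g_i\ge g\}=2^{-g}$. Execute only the sweeps with $g\le g_i$, one at a time, and set

$$\widetilde v_i=\widehat v_i^{\,0}+\sum_{g=1}^{g_i}2^g(\widehat v_i^{\,g}-\widehat v_i^{\,g-1}).$$

The expected number of rounds is at most $102L^2\sum_{i,g}2^{-g}B_{ig}=O(BL^3)$.

The $\widetilde v_i$ are independent. Telescoping gives $\mathbb E\widetilde v_i=\mathbb E\widehat v_i^{\,J}$, so the bias is at most $\eta_i/\sqrt k$. Minkowski's inequality gives $\|\widetilde v_i-v_i\|_{L^2}\le3(J+1)\eta_i$. Therefore, for every $a$,

$$\mathbb E\big(P_a\cdot(\widetilde v-v)\big)^2\le9(J+1)^2\sum_iP_{ai}^2\eta_i^2+\frac1k\Big(\sum_iP_{ai}\eta_i\Big)^2=O(\sigma_sL^3/B),$$

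where the last step uses Cauchy–Schwarz.

Abort this procedure and return the zero vector if it would exceed eight times its expected length. By two applications of Markov's inequality, each fixed row is estimated to within $O(\sqrt{\sigma_sL^3/B})$ with probability at least $3/4$.

Repeat $O(L)$ times, storing each vector $\widetilde v$ to precision $1/T$. This uses $O(kL^2)$ additional bits. For each row, take the median of its estimates. With probability at least $1-1/T$, all $N$ medians have the stated accuracy. Choosing $B=\Theta(T/L^4)$ with a small enough constant keeps the total below $T/2$ rounds.

**Choosing the policy.** Select $\widehat a\in\mathcal V$ with the largest median. Some member of $\mathcal V$ maximizes $P_a\cdot v$, so this choice loses $O(\sqrt{\sigma_sL^7/T})$.

Then run Sweep with $B=T/(204L^2)$, at the minimizer for $\widehat a$ in the definition of $\rho_s$. Return $\widehat a$ and the resulting interventions. By (1), these lose $O(\sqrt{\rho_sL^3/T})$. The failure events contribute at most $2/T$, which is absorbed because $\rho_s\ge1$. Since $k\le s$, the total memory is $O(sL^2)$ bits. ∎

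### C Proof of the Total Variation Inequality

We prove Lemma 2. Given $U$ and $Y_{u-1}$, the observations in block $u$ have likelihood ratio

$$\Lambda_u=\prod_{t\in\text{block }u}(1+\langle\delta,\xi_t\rangle)$$

under $\theta+\delta$ relative to $\theta$. Indeed, only the reward laws at flat states change, and the learner's rules are the same in both instances.

We have $|\langle\delta,\xi_t\rangle|\le\eta$ and $\ell\eta\le1/2$. Hence $\Lambda_u\ge1/2$, and

$$\Big|\Lambda_u-1-\sum_t\langle\delta,\xi_t\rangle\Big|\le(1+\eta)^\ell-1-\ell\eta\le(\ell\eta)^2.$$

The conditional likelihood ratio of $Y_u$ is $\bar\Lambda_u=\mathbb E_\theta[\Lambda_u\mid U,Y_{u-1},Y_u]$. It has mean one, is at least $1/2$, and is within $(\ell\eta)^2$ of $1+\langle\delta,G_u\rangle$.

Given $U$, the snapshots form a Markov chain. Apply the chain rule to the laws of $(U,Y_1,Y_2,\dots)$ under $\theta$ and $\theta+\delta$, and use $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$:

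$$\mathrm{KL}=\sum_u\mathbb E_\theta[-\ln\bar\Lambda_u]\le\sum_u\mathbb E_\theta(\bar\Lambda_u-1)^2\le2\,\delta^\top F^\theta\delta+4T\ell^3\eta^4.$$

The output is a function of $U$ and the last snapshot. By data processing and Pinsker's inequality, the total variation distance between its two laws is at most $\sqrt{\delta^\top F^\theta\delta}+A\sqrt{2\ell^3/T}$. The last term is at most $0.01$ for $T\ge T_0$. ∎
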